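# A SHORT PROOF OF THE OPTIMUM KERNEL AND BANDWIDTH FOR THE REFLECTED DENSITY ESTIMATOR UNDER A SHARP SMOOTHNESS CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Huang gave the asymptotically optimum nonnegative kernel, the optimum bandwidth and the minimum IMSE of Schuster's reflected estimator, for a density that jumps at the endpoints of its support and has nonzero slope at one of them at least. We give a short proof in which kernel and bandwidth are optimized together by completing one square. The published theorem asks for no smoothness beyond a continuous derivative, and an example shows that it is false in that generality. Our proof uses an additional $L^2$ condition on second differences, which we show to be necessary. It therefore covers every density for which the published theorem is true.

*Key words and phrases:* Reflected density estimator, discontinuous densities, optimal kernel, optimal bandwidth, second differences.

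## 1. Introduction

Suppose that $X_1,\dots,X_n$ is a random sample from a density $f$ which vanishes outside a known interval $I=[\alpha,\beta]$ or $I=[\alpha,\infty)$. With the notation $w_b(z)=b^{-1}w(z/b)$, the estimator of Rosenblatt (1956) and Parzen (1962) is

$$f_n(x)=n^{-1}\sum_{i=1}^n w_{b_n}(x-X_i).\tag{1.1}$$

We require of the *bandwidth* that

$$b_n\to0,\qquad nb_n\to\infty,\tag{1.2}$$

and we let the *kernel* range over the class $\mathcal W$ of functions with

$$w\ge0,\qquad \int w(z)\,dz=1,\qquad \int z^2w(z)\,dz<\infty,\qquad \int w^2(z)\,dz<\infty.\tag{1.3}$$

Neither symmetry nor boundedness is assumed, and kernels that agree almost everywhere are identified. The norms of $L^2(\mathbb R)$ and $L^2(A)$ are written $\|\cdot\|$ and $\|\cdot\|_A$. Estimators are compared by their *integrated mean square error* (IMSE), the expected squared $L^2$ distance from $f$.

Throughout, $\theta$ runs over the one or two finite endpoints of $I$, where derivatives are one-sided. The densities of interest form the family

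> $\mathcal F$: *$f$ is bounded and continuously differentiable on $I$, $f'\in L^2(I)$, $f(\theta)>0$ for each $\theta$, and $D=\sum_\theta f'(\theta)^2>0$.*

These are the assumptions on $f$ in Theorem 2.1 of Ghosh and Huang (1992), cited below as GH. Their kernels also satisfy $\int|z|w^2(z)\,dz<\infty$, which we shall not need.

For a density that is smooth on the whole line, $f_n$ attains an IMSE of order $n^{-4/5}$, and the best kernel is the parabola of Epanechnikov (1969). A jump slows the rate to $n^{-1/2}$ (van Eeden (1985)). Schuster (1985) removes the jump by reflecting $f_n$ in the endpoints. For the reflected estimator, the theorem of GH names an optimum kernel and bandwidth and states that the resulting IMSE is asymptotic to an explicit multiple of $n^{-3/4}$.

The aim of this paper is to prove that theorem by a short and elementary argument. One correction to its statement is unavoidable. For $h>0$ put

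$$\Delta_hg(x)=\tfrac12[g(x+h)+g(x-h)]-g(x),\qquad I_h=\{x:[x-h,x+h]\subset I\},$$

and consider the condition

$$\|\Delta_hf\|_{I_h}^2=o(h^3)\quad\text{as } h\downarrow0.\tag{1.4}$$

It is a mild one, as the formula $\Delta_hf(x)=\frac12\int_0^h[f'(x+t)-f'(x-t)]\,dt$ shows. If $f'$ is absolutely continuous with $f''\in L^2(I)$, the left side of (1.4) is $O(h^4)$. If $f'$ is continuous and of bounded variation, then on $I_h$ the function $\Delta_hf$ is $O(h^2)$ in $L^1$ and uniformly $o(h)$, so (1.4) holds again.

Section 2 contains the whole proof of the theorem under (1.4), for both kinds of interval. The remaining sections serve only to show that no strength has been lost. Section 3 proves that the conclusion of GH fails for *every* $f\in\mathcal F$ that violates (1.4), and Section 4 exhibits such an $f$.

## 2. The reflected estimator and the main result

For a function $g$ on $\mathbb R$ let

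$$Tg(x)=g(x)+\sum_\theta g(2\theta-x),$$

so that $\|Tg\|\le3\|g\|$. Schuster's estimator $\hat f_n$ equals $Tf_n$ on $I$ and zero elsewhere. With $b=b_n$, its bias on $I$ is $B_b=T(w_b*f)-f$, and its IMSE is

$$\hat R_n(f,b,w)=\int_I\operatorname{Var}\hat f_n(x)\,dx+\|B_b\|_I^2 .$$

Put $a=\pi/2$ and $S=\sinh a$, and define

$$k(z)=\frac{\sin t\cosh t+\cos t\sinh t}{2S},\qquad t=(a-|z|)_+,\tag{2.1}$$

$$c_n=\Big(\frac{2}{Dn}\Big)^{1/4},\qquad M=\Big(\frac D{32}\Big)^{1/4}\coth a.\tag{2.2}$$

**THEOREM 2.1.** *Let $f\in\mathcal F$ satisfy* (1.4). *For every $w\in\mathcal W$ and every sequence $b_n$ satisfying* (1.2),

$$\liminf_{n\to\infty}\,n^{3/4}\hat R_n(f,b_n,w)\ge M.$$

*Moreover, $n^{3/4}\hat R_n(f,b_n,w)\to M$ if and only if, for some $m>0$,*

$$w(z)=m\,k(mz)\quad\text{and}\quad b_n\sim mc_n.\tag{2.3}$$

*The kernel in* (2.3) *has variance $\tau^2$ when $m=\tau^{-1}S^{-1/2}$.*

Some comments precede the proof. With $C=(1-e^{-\pi})^{-1}$, formula (2.1) reads

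$$k(z)=\tfrac12\big[(C-1)e^{|z|}(\cos z-\sin|z|)+Ce^{-|z|}(\cos z+\sin|z|)\big],\qquad |z|\le a.$$

Thus $mk(mz)$ and $mc_n$ are the kernel and bandwidth in equations (2.3) and (2.4) of GH, and $M$ is the constant given by their (2.27) and (2.28).

GH eliminate the bandwidth first. This leaves a functional of degree eight in $w$, which they minimize under a variance constraint by means of a Gateaux differential and a convexity assertion, following Ghosh and Huang (1991). We absorb the bandwidth into the kernel instead. The functional then stays quadratic, the variance constraint disappears, and the minimum can be read off from $k(0)$. The bias is obtained from the second difference of $|x|$. This also handles the case of two endpoints, whose proof GH omit.

Several ingredients have precedents. Bias terms of order $b^3$ caused by a jump in $f'$ appear in van Eeden (1985), Cline and Hart (1991) and van Es (1991). Swanepoel (1987), whose text we have not been able to consult, also studies optimal kernels for non-smooth densities, and we claim no novelty for $k$. Watson and Leadbetter (1963) treat the IMSE as a quadratic functional of the scaled kernel. Checking the sign of a cross term is the familiar way to verify Epanechnikov's kernel, an extremal problem that goes back to Hodges and Lehmann (1956). The use of Minkowski's inequality for the bias is standard (Tsybakov (2009), Chapter 1).

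We need two lemmas. For a symmetric $w\in\mathcal W$ and a random variable $Z$ with density $w$, put

$$U_w(y)=E(|Z|-y)_+=2\int_y^\infty(z-y)w(z)\,dz,\qquad y\ge0.$$

This function is bounded and nonincreasing, and $\int_0^\infty U_w=\frac12EZ^2$. In particular $0<\int_0^\infty U_w^2<\infty$.

**LEMMA 2.1.** *Let $f\in\mathcal F$ and $w\in\mathcal W$, and let $b\to0$.*

(i) $nb\int_I\operatorname{Var}\hat f_n(x)\,dx\to\|w\|^2$.

(ii) *If $w$ is not symmetric, then $\liminf b^{-1}\|B_b\|_I^2>0$.*

(iii) *If $w$ is symmetric and* (1.4) *holds, then $b^{-3}\|B_b\|_I^2\to D\int_0^\infty U_w^2$.*

PROOF. (i) With $K_u=T[w_b(\cdot-u)]$ we have

$$nb\int_I\operatorname{Var}\hat f_n(x)\,dx=E\big[b\|K_{X_1}\|_I^2\big]-b\|T(w_b*f)\|_I^2 .$$

The last term is at most $9b\|f\|^2$. Fix $u$ in the interior of $I$. The function $b\,w_b^2(\cdot-u)$ has total mass $\|w\|^2$, and its mass outside $I$ tends to zero. The reflected terms of $K_u$ on $I$ involve only this outside part, so $b\|K_u\|_I^2\to\|w\|^2$. Since $b\|K_u\|_I^2\le9\|w\|^2$, bounded convergence gives (i).

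(ii) Let $Z$ have density $w$, so that $(w_b*f)(x)=Ef(x-bZ)$. For each $y>0$, bounded convergence gives

$$B_b(\alpha+by)\to f(\alpha)\,[P(Z<-y)-P(Z>y)].$$

The limit is continuous in $y$, and it vanishes identically only when $w$ is symmetric. Substitute $x=\alpha+by$ in $\|B_b\|_I^2$ and apply Fatou's lemma.

(iii) Let $F=Tf$, which equals $f$ in the interior of $I$. Convolution with a symmetric kernel commutes with reflections, so in the interior of $I$

$$B_b=w_b*F-F=E\,\Delta_{b|Z|}F.\tag{2.4}$$

Put $d_\alpha=f'(\alpha)$ and, if $I$ is bounded, $d_\beta=-f'(\beta)$. Then

$$F(x)=f(\theta)+d_\theta|x-\theta|+o(|x-\theta|)\qquad(x\to\theta,\ x\ne\theta).\tag{2.5}$$

The operator $\Delta_h$ sends $|x-\theta|$ to $(h-|x-\theta|)_+$, so we consider the remainder

$$r_h(x)=\Delta_hF(x)-\sum_\theta d_\theta\,(h-|x-\theta|)_+ .$$

Apart from finitely many points, $r_h$ equals $\Delta_hf$ on $I_h$, and by (2.5) it is uniformly $o(h)$ on $I\setminus I_h$, a set of length at most $2h$. Hence, by (1.4), $\varepsilon(h)=h^{-3/2}\|r_h\|_I\to0$ as $h\to0$. Also $\|r_h\|_I\le2\|F\|+h^{3/2}\sum_\theta|d_\theta|$ for all $h$, so $\varepsilon$ is bounded on $(0,\infty)$. By Minkowski's inequality and dominated convergence,

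$$\Big\|B_b-b\sum_\theta d_\theta\,U_w\big(|\cdot-\theta|/b\big)\Big\|_I=\|E\,r_{b|Z|}\|_I\le b^{3/2}E\big[|Z|^{3/2}\varepsilon(b|Z|)\big]=o(b^{3/2}).$$

The term belonging to $\theta$ has squared norm $b^3d_\theta^2\int_0^\infty U_w^2+o(b^3)$. If there are two such terms, their inner product is $o(b^3)$, because with $\ell=(\beta-\alpha)/b$,

$$\int_0^\ell U_w(y)U_w(\ell-y)\,dy\le2U_w(\ell/2)\int_0^\infty U_w\to0 .$$

This proves (iii). □

**LEMMA 2.2.** *The function $k$ belongs to $\mathcal W$ and has variance $1/S$. Among symmetric $w\in\mathcal W$ it is the only minimizer of*

$$Q(w)=\int_0^\infty\big(w^2+U_w^2\big),$$

*and $Q(k)=\frac14\coth a$.*

PROOF. Clearly $k\ge0$. On $[0,a]$, with $t=a-z$,

$$k'=-\frac{\cos t\cosh t}{S},\quad k''=\frac{\cos t\sinh t-\sin t\cosh t}{S},\quad k'''=\frac{2\sin t\sinh t}{S},\quad k''''=-4k .$$

Since $k''(a)=k'''(a)=0$, two integrations of the last equation give

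$$\int_z^ak=\tfrac14k'''(z),\qquad U_k(z)=-\tfrac12k''(z)\qquad(0\le z\le a).$$

Thus $k$ has mass $\frac12k'''(0)=1$ and variance $2\int_0^aU_k=k'(0)-k'(a)=1/S$.

For any symmetric $w\in\mathcal W$, Fubini's theorem gives

$$\int_0^\infty(kw+U_kU_w)=\int_0^\infty pw,\qquad p(z)=k(z)+2\int_0^z(z-y)U_k(y)\,dy .$$

On $[0,a]$ we have $p''=k''+2U_k=0$ and $p'(0)=k'(0)=0$, so $p=k(0)$ there. From $a$ onward, $k$ vanishes and the integral in $p$ increases, so $p\ge k(0)$. Hence $\int_0^\infty pw\ge\frac12k(0)$, with equality for $w=k$. This gives $Q(k)=\frac12k(0)=\frac14\coth a$, and

$$\int_0^\infty\big[(w-k)^2+(U_w-U_k)^2\big]=Q(w)-2\int_0^\infty pw+Q(k)\le Q(w)-Q(k).$$

The left side is positive unless $w=k$. □

PROOF OF THEOREM 2.1. If $w$ is not symmetric, parts (i) and (ii) of Lemma 2.1 give $\hat R_n\ge c\,[(nb_n)^{-1}+b_n]\ge2cn^{-1/2}$ for some $c>0$ and all large $n$. So $n^{3/4}\hat R_n\to\infty$.

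Let $w$ be symmetric. A change of scale gives

$$Q(w_s)=s^{-1}\int_0^\infty w^2+s^3\int_0^\infty U_w^2,\qquad s>0.\tag{2.6}$$

Put $s_n=b_n/c_n$. Since $2/(nc_n)=Dc_n^3=(8D)^{1/4}n^{-3/4}$, parts (i) and (iii) of Lemma 2.1 give

$$\hat R_n(f,b_n,w)\sim\frac2{nb_n}\int_0^\infty w^2+Db_n^3\int_0^\infty U_w^2=(8D)^{1/4}n^{-3/4}\,Q(w_{s_n}).\tag{2.7}$$

As $(8D)^{1/4}Q(k)=M$, Lemma 2.2 yields the lower bound, and the limit is $M$ exactly when $Q(w_{s_n})\to Q(k)$. The function (2.6) is at least $Q(k)$, has a single minimum point $m$, and tends to infinity at $0$ and at $\infty$. So $Q(w_{s_n})\to Q(k)$ if and only if $s_n\to m$ and $Q(w_m)=Q(k)$. By Lemma 2.2 the last equation means $w_m=k$, and we obtain (2.3). Finally, $mk(mz)$ has variance $1/(m^2S)$. □

GH define optimality as minimization of the leading terms of the IMSE. That formulation is covered as well: by Lemma 2.2, for each $n$ the middle expression in (2.7) is minimized precisely by the pairs $w(z)=mk(mz)$, $b_n=mc_n$.

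## 3. Necessity of the smoothness condition

All the pairs just named define the same estimator, so we take $m=1$. The conclusion of GH includes the assertion that $n^{3/4}\hat R_n(f,c_n,k)\to M$.

**THEOREM 3.1.** *If $f\in\mathcal F$ and $n^{3/4}\hat R_n(f,c_n,k)\to M$, then $f$ satisfies* (1.4).

PROOF. Take $w=k$ and $b=c_n$. The hypothesis says that $\hat R_n\sim Db^3Q(k)$. Subtracting the variance by Lemma 2.1(i), we get

$$\|B_b\|_I^2=Db^3\int_0^aU_k^2+o(b^3).$$

Relations (2.4) and (2.5) do not depend on (1.4). Since now $|Z|\le a$, they give $B_b(x)=b\,d_\theta U_k(|x-\theta|/b)+o(b)$ uniformly for $x\in I$ with $0<|x-\theta|<ab$. These boundary strips therefore account for the entire leading term, and so

$$\|k_b*f-f\|_{I_{ab}}=o(b^{3/2}).\tag{3.1}$$

Choose a smooth, compactly supported function $q$ on $\mathbb R$ with $q(\theta)=f(\theta)$ and $q'(\theta)=f'(\theta)$ for each $\theta$. By Taylor's formula, $\|\Delta_hq\|=O(h^2)$ and $\|k_b*q-q\|=O(b^2)$. Let $g=f-q$ on $I$ and $g=0$ elsewhere. Then $g\in L^2(\mathbb R)$, and $g(x)=o(|x-\theta|)$ near each $\theta$.

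The function $k_b*g-g$ is uniformly $o(b)$ within distance $ab$ of the endpoints and vanishes at all other points outside $I$. On $I_{ab}$ it equals $(k_b*f-f)-(k_b*q-q)$. So (3.1) gives $\|k_b*g-g\|=o(b^{3/2})$.

The characteristic function $\varphi$ of $k$ is real and continuous, is less than $1$ away from the origin, and vanishes at infinity. At the origin, $1-\varphi(\omega)\sim\omega^2/(2S)$. Hence

$$1-\varphi(\omega)\asymp\min(1,\omega^2),\tag{3.2}$$

where $\asymp$ means that each side is at most a constant multiple of the other. It follows that there is a constant $A$ with $0\le1-\cos h\omega\le A[1-\varphi(b\omega)]$ for all $\omega$ and all $0<h\le b$. By Plancherel's theorem,

$$\sup_{0<h\le b}\|\Delta_hg\|\le A\,\|k_b*g-g\|=o(b^{3/2}).$$

Given a small $h$, use this with the $n$ for which $c_{n+1}<h\le c_n$. Since $c_n/c_{n+1}\to1$, we get $\|\Delta_hg\|=o(h^{3/2})$. On $I_h$ we have $\Delta_hf=\Delta_hg+\Delta_hq$, and (1.4) follows. □

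## 4. A counterexample

It remains to show that (1.4) does not follow from $f\in\mathcal F$. On $I=[0,1]$ consider the Weierstrass-type function

$$f(x)=\frac34+\frac x2+\sum_{j=1}^\infty5^{-j}\cos(4^j\pi x).\tag{4.1}$$

It integrates to $1$ and is at least $\frac12$. The differentiated series converges uniformly, and $f'(0)=f'(1)=\frac12$. So $f\in\mathcal F$.

Take $w=k$ and $ab<1$, and compute the bias from (2.4). The contribution of the linear part of (4.1) is uniformly $O(b)$ and vanishes on $I_{ab}$, so its norm is $O(b^{3/2})$. Each cosine is unchanged by reflection in $0$ and in $1$, so the series contributes

$$-\sum_{j=1}^\infty5^{-j}\,[1-\varphi(4^j\pi b)]\cos(4^j\pi x).$$

By orthogonality and (3.2), the squared norm of this contribution is of exact order

$$\sum_{j=1}^\infty25^{-j}\min\{1,(4^jb)^4\}\asymp b^\gamma,\qquad\gamma=\log_25=2.32\ldots,$$

because the terms grow geometrically until $4^jb$ reaches $1$ and decay geometrically afterward. Since $\gamma<3$, we have $\|B_b\|_I^2\asymp b^\gamma$ for small $b$, and Lemma 2.1(i) gives

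$$\hat R_n(f,b_n,k)\asymp(nb_n)^{-1}+b_n^\gamma .$$

The bandwidth $c_n$ thus yields an IMSE of exact order $n^{-\gamma/4}=n^{-0.58\ldots}$, whereas $b_n=n^{-1/(1+\gamma)}$ yields $n^{-\gamma/(1+\gamma)}=n^{-0.69\ldots}$. For the density (4.1), both the rate $n^{-3/4}$ and the optimality of the bandwidth stated in GH fail. The gap in their argument is the passage from their (2.8) to their (2.9), where a limit is taken under an integral over $(0,\infty)$ without a dominating function.

The half-line case needs (1.4) as well. By Theorem 2.1, the density (4.1) violates (1.4). Extend it to a positive, continuously differentiable function on $[0,\infty)$ with an exponential tail, and normalize. The resulting density belongs to $\mathcal F$ and still violates (1.4), so by Theorem 3.1 the conclusion of GH fails for it.

## References

Cline, D. B. H. and Hart, J. D. (1991). Kernel estimation of densities with discontinuities or discontinuous derivatives, *Statistics*, **22**, 69–84.

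Epanechnikov, V. A. (1969). Non-parametric estimation of a multivariate probability density, *Theory Probab. Appl.*, **14**, 153–158.

Ghosh, B. K. and Huang, W.-M. (1991). The power and optimal kernel of the Bickel-Rosenblatt test for goodness of fit, *Ann. Statist.*, **19**, 999–1009.

Ghosh, B. K. and Huang, W.-M. (1992). Optimum bandwidths and kernels for estimating certain discontinuous densities, *Ann. Inst. Statist. Math.*, **44**, 563–577.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test, *Ann. Math. Statist.*, **27**, 324–335.

Parzen, E. (1962). On estimation of a probability density function and mode, *Ann. Math. Statist.*, **33**, 1065–1076.

Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function, *Ann. Math. Statist.*, **27**, 832–837.

Schuster, E. F. (1985). Incorporating support constraints into nonparametric estimators of densities, *Comm. Statist. Theory Methods*, **14**, 1123–1136.

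Swanepoel, J. W. H. (1987). Optimal kernels when estimating non-smooth densities, *Comm. Statist. Theory Methods*, **16**, 1835–1848.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*, Springer, New York.

van Eeden, C. (1985). Mean integrated squared error of kernel estimators when the density and its derivative are not necessarily continuous, *Ann. Inst. Statist. Math.*, **37**, 461–472.

van Es, A. J. (1991). *Aspects of Nonparametric Density Estimation*, CWI Tract 77, CWI, Amsterdam.

Watson, G. S. and Leadbetter, M. R. (1963). On the estimation of the probability density, I, *Ann. Math. Statist.*, **34**, 480–491.
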